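# Superfast eigendecomposition of two- and three-dimensional Hermitian matrices at fixed accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superfast divide-and-conquer eigensolvers need all off-diagonal blocks to have small ranks, which excludes most matrices arising in two and three dimensions. We lift this restriction for three classes of such matrices, at a price that is polynomial in the reciprocal of the accuracy. Let $A$ be an $n\times n$ Hermitian matrix with $\|A\|_2\le1$ that couples only neighboring cells of a square or cubic grid, with $\Theta(1)$ unknowns per cell. We compute a real diagonal $\Lambda$ and a complex unitary $Q$, in factored form, such that $\|A-Q\Lambda Q^*\|_2\le\varepsilon$. The expected cost is $O(n\varepsilon^{-c})$ for a large absolute constant $c$, and $Q$ can be stored and applied within the same bound. Nothing is assumed about eigenvalue gaps or eigenvector localization. Up to factors polynomial in $\log n$ and the block rank, the result extends to dense $\mathcal H$-matrices with strong admissibility on such grids. Up to logarithmic factors, it extends to every Hermitian matrix whose graph is planar. The algorithms are randomized, operations are counted in exact arithmetic, and the linear bound in three dimensions uses Strassen multiplication. The main tool is a new dividing strategy: after a local unitary change of basis and a small perturbation, a set of codimension two can replace the usual separator.

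## 1. Introduction

This paper studies the full eigenvalue decomposition of Hermitian matrices that come from two- and three-dimensional problems. Typical cases are finite difference and finite element matrices, tight-binding Hamiltonians, discretized integral operators, and matrices of planar graphs. An eigendecomposition whose unitary factor can be applied quickly is an analogue of the fast Fourier transform for such a matrix. It separates a vector into spectral components without redundancy.

In one dimension, this goal is reached by the divide-and-conquer method [7, 15]. Vogel, Xia, Cauley, and Balakrishnan [28] extended it to hierarchically semiseparable (HSS) matrices, and Ou and Xia [26] developed the stabilized version SuperDC. For HSS rank $r$, these eigensolvers take $O(r^2n\log^2n)$ flops and represent the eigenmatrix with $O(rn\log n)$ numbers. The formats suited to higher dimensions, such as $\mathcal H$- and $\mathcal H^2$-matrices [16], compress only interactions between well-separated clusters. For them, eigenvalues have been computed by spectrum slicing [4]. Approximate eigenmatrices have also been sought as products of few plane rotations [21, 22]. Those products are built greedily, and we know of no worst-case 2-norm guarantee for them at nearly linear size.

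Three difficulties stand in the way of a superfast eigensolver in dimension $d\ge2$, even when modest accuracy suffices.

1. **Separators are large.** A cut through a $d$-dimensional mesh has rank about $n^{1-1/d}$. The HSS cost becomes about $n^2$ for $d=2$ and $n^{7/3}$ for $d=3$. A large deflation tolerance, as allowed in [26], still leaves a dense block of order $n^{1-1/d}$ at the root. For $d=3$, storing this block already takes $n^{4/3}$ numbers.

2. **The coupling between subdomains cannot be dropped.** Dropping it changes the distribution of the eigenvalues only slightly [6], but it changes the matrix by a constant in norm. Polynomial filters approximate spectral windows in norm, but they give a redundant system instead of a basis.

3. **A localized eigenbasis may not exist.** Banded matrices have localized approximate eigenbases, by results on almost commuting matrices [17, 24]. In two dimensions there is a topological obstruction, even when the spectrum has a large gap [18]. Methods that rely on localization, such as [12], therefore do not cover the general case.

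Our purpose is to overcome these difficulties. Given a Hermitian $A$ with $\|A\|\le1$ and $0<\varepsilon\le1/2$, we compute

$$\|A-Q\Lambda Q^*\|\le\varepsilon,\qquad Q\text{ unitary},\quad\Lambda\text{ real diagonal}.\tag{1.1}$$

By Weyl's inequality, the sorted diagonal of $\Lambda$ gives every eigenvalue to within $\varepsilon$. The contributions are as follows.

1. We give a dividing strategy that decouples neighboring subdomains by a unitary transformation near their common face. Only the unknowns near the corners ($d=2$) or edges ($d=3$) need to be set aside. The transformation comes from an invariant subspace of an auxiliary non-Hermitian matrix (Lemma 3.1).

2. For nearest-neighbor matrices on square and cubic grids with $\Theta(1)$ unknowns per cell, we obtain (1.1) in $O(n\varepsilon^{-c})$ expected operations. For $\mathcal H$-matrices of block rank $r$ on such grids, the cost is $O(n(r\log n+1/\varepsilon)^c)$ (Theorem 4.1). For $d=3$, these bounds use Strassen multiplication. Classical multiplication replaces $n$ by $n^{1+\eta}$ for any fixed $\eta>0$, with $c$ depending on $\eta$.

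3. For matrices with a planar graph, we obtain (1.1) in $\tilde O(n\varepsilon^{-12})$ expected operations, with $Q$ of size $\tilde O(n\varepsilon^{-6})$ (Theorem 4.3). No geometry or degree bound is needed.

4. Invariant subspaces separated by a gap can be refined to accuracy $\delta$ at a cost polylogarithmic in $1/\delta$ (Corollary 5.1). Polylogarithmic dependence on $1/\varepsilon$ in Theorem 4.1 itself would give a nearly quadratic algorithm for dense singular values (Proposition 5.2).

To our knowledge, these are the first nearly linear operation bounds for (1.1) on these classes. They are complexity results. The exponents of $1/\varepsilon$ are too large for practical use, and we give no rounding error analysis. The matrix $Q$ is in general complex even if $A$ is real.

The scheme alternates transformations across faces with compression inside boxes. This pattern appears in entanglement renormalization [27], and a related reduction from faces to edges is used for linear systems in [19]. What is added here is a choice of transformations that provably works for every matrix in the class.

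Section 2 reviews the dense tools and deflation. Section 3 presents the dividing strategy, and Section 4 gives the multilevel eigendecompositions. Section 5 discusses the dependence on the accuracy, and Section 6 concludes.

We use the following notation and conventions.

- $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ is the Frobenius norm.
- $\tilde O(\cdot)$ hides a fixed power of $\log(n/\varepsilon)$.
- Block diagonal structure, including $\operatorname{diag}(\cdot,\cdot)$, is understood up to a symmetric permutation.
- $Q$ is stored as a product of block diagonal unitary matrices. Its *size* is the total number of entries in their nonidentity blocks. Applying $Q$ or $Q^*$ to a vector costs $O(\text{size})$ operations.
- Exact arithmetic operations, square roots, comparisons, and random samples have unit cost. The outputs are always correct, and only the running time is random.

## 2. Review of dense diagonalization and deflation

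### 2.1. Dense subproblems

Fix $\beta\in(2,3]$ such that stable multiplication, inversion, and QR factorization of $k\times k$ matrices cost $O(k^\beta)$. Classical methods give $\beta=3$, and Strassen multiplication gives $\beta=2.81$ [11].

We use the following theorem of Banks, Garza-Vargas, Kulkarni, and Srivastava [2, Theorem 1.6]. Given $N\in\mathbb C^{k\times k}$ with $\|N\|\le1$ and $\delta>0$, a randomized algorithm uses $O(k^\beta\log^2(k/\delta))$ operations and returns an invertible $V$ and a diagonal $D$ with

$$\|N-VDV^{-1}\|\le\delta,\qquad\|V\|\|V^{-1}\|\le32k^{2.5}/\delta.$$

For $k\ge30$, its success probability is at least $1/2$.

**Lemma 2.1.** *Let $0<\delta\le1/2$. Each of the following can be computed in $O(k^\beta\log^2(k/\delta))$ expected operations.*

*(a) For $N_0$ of order $k\ge30$ with $\|N_0\|\le2$: an invertible $V$ and a diagonal $D$ with $\|N_0-VDV^{-1}\|_F\le\delta$ and $\|V\|\|V^{-1}\|\le64k^4/\delta$.*

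*(b) For Hermitian $H$ of order $k$ with $\|H\|\le1$: a unitary $U$ such that $U^*HU$ is within $\delta$ of its diagonal part.*

*Proof.* For (a), apply the theorem to $N_0/2$ with accuracy $\delta/(2\sqrt k)$, and double $D$. A successful run satisfies the residual bound and $\|V\|_F\|V^{-1}\|_F\le64k^4/\delta$. Check both inequalities, and repeat until they hold.

For (b), apply (a) with $\delta/2$ and compute a QR factorization $V=UR$. The matrix $U^*VDV^{-1}U$ is upper triangular. Hence the strictly lower part of the Hermitian matrix $U^*HU$ has Frobenius norm at most $\delta/2$. For $k<30$, use the classical Jacobi method. ∎

### 2.2. Deflation

Divide-and-conquer methods treat close eigenvalues of a subproblem as equal. A rotation inside the resulting eigenspace then uncouples most of its vectors from the rest of the matrix; see [26, Section 4.1]. We need the block form of this standard step.

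**Lemma 2.2.** *Let $H$ be Hermitian of order $k$ with $\|H\|\le1$, let $Y\in\mathbb C^{k\times\rho}$, and let $0<\tau\le1/2$. One can compute a unitary $U$ and a real diagonal $\Lambda$ such that $\|U^*HU-\Lambda\|\le2\tau$ and $U^*Y$ has at most $2\rho/\tau$ nonzero rows.*

*Proof.* Apply Lemma 2.1(b) with accuracy $\tau$. Cover $[-1,1]$ by $\lceil1/\tau\rceil$ intervals of length $2\tau$, and round each diagonal entry to the midpoint of its interval. This defines $\Lambda$.

For each group of more than $\rho$ equal entries, take a full QR factorization of the corresponding rows of the transformed $Y$. Its unitary factor commutes with $\Lambda$ and leaves at most $\rho$ nonzero rows in the group. ∎

## 3. Dividing strategy without separators

Lemma 2.2 helps when $\rho$ is small. In the usual dividing stage, $\rho$ is the size of a separator. This section shows how to remove most of that coupling beforehand.

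### 3.1. Splitting a block tridiagonal matrix

Near a face between two subdomains, the matrix is block tridiagonal with respect to the layers parallel to the face. We look for an almost invariant subspace that contains the first layer and is orthogonal to the last.

The existence of such a subspace is Davidson's formulation [9] of the almost commuting matrix problem. Lin [24] solved that problem, and quantitative versions are in [17, 20]. Those results have no dependence on the matrix order. We allow a logarithmic dependence, and get a short construction that costs about as much as one dense eigenproblem.

The idea is to add $\mathrm i\tau$ on one half of the diagonal and $-\mathrm i\tau$ on the other. Every invariant subspace of the new matrix is almost invariant for the old one. If the eigenvectors are only polynomially ill conditioned, then the signs of the imaginary parts of the eigenvalues separate the two ends.

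**Lemma 3.1.** *Let $J$ be Hermitian of order $k$ with $\|J\|\le1$. Suppose $J$ is block tridiagonal with respect to index sets $I_1,\dots,I_{2w}$, some of which may be empty. Assume*

$$0<\tau\le1/100,\qquad w\ge60\tau^{-1}\ln(k/\tau).\tag{3.1}$$

*In $O(k^\beta\log^2(k/\tau))$ expected operations, one can compute a unitary $W$ that is the identity on $I_1\cup I_{2w}$, and a partition of the indices into $I'\supseteq I_1$ and $I''\supseteq I_{2w}$, such that*

$$\|(W^*JW)_{I'',I'}\|\le2\tau.$$

*Proof.* If a layer is empty, split there and take $W=I$. Otherwise $k\ge2w\ge30$. Set

$$\xi=k/\tau\ge100,\qquad\delta=\xi^{-4},\qquad t=10\tau^{-1}\ln\xi\le w/6.$$

Let $\chi$ be the coordinate projector onto $I_1\cup\dots\cup I_w$. Let $\chi_1$ and $\chi_2$ be those onto $I_1$ and $I_{2w}$. Apply Lemma 2.1(a) to

$$N_0=J+\mathrm i\tau(2\chi-I).$$

This gives $N=VDV^{-1}$ with $\|N-N_0\|\le\delta$ and $\|V\|\|V^{-1}\|\le\xi^8$. By QR factorization, compute the orthogonal projector $P$ onto the span of the columns of $V$ whose eigenvalues have nonnegative imaginary part. Since $(I-P)NP=0$,

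$$\|(I-P)JP\|\le\|N-J\|\le\tau+\delta.\tag{3.2}$$

We first show that $P$ separates the two end layers. Let $\mathbf v$ be a unit vector in the range of $P$. The choice of eigenvalues gives $\|e^{\mathrm itN}\mathbf v\|\le\xi^8$. Since $J$ is Hermitian, we also have $\|e^{\mathrm isN}\|\le e^{(\tau+\delta)s}$ for $s\ge0$.

Put $M=J-\mathrm i\tau I$, so that

$$e^{-\mathrm isM}=e^{-\tau s}e^{-\mathrm isJ},\qquad N-M=(N-N_0)+2\mathrm i\tau\chi.$$

Differentiating $e^{-\mathrm isM}e^{\mathrm isN}$ and integrating gives

$$\chi_2\mathbf v=\chi_2e^{-\mathrm itM}e^{\mathrm itN}\mathbf v-\mathrm i\int_0^t\chi_2e^{-\mathrm isM}(N-M)e^{\mathrm isN}\mathbf v\,ds.\tag{3.3}$$

The block tridiagonal structure implies $\chi_2J^p\chi=0$ for $p<w$. Thus, for $0\le s\le t$,

$$\|\chi_2e^{-\mathrm isJ}\chi\|\le\sum_{p\ge w}\frac{t^p}{p!}\le\sum_{p\ge w}\Big(\frac{et}{p}\Big)^p\le2^{1-w}\le\delta.$$

The integrand in (3.3) therefore has norm at most $2\delta e^{\delta s}$. Also $t\delta\le10\xi^{-3}\ln\xi\le\xi^{-2}/2$. It follows that

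$$\|\chi_2P\|\le\xi^8e^{-\tau t}+2t\delta e^{t\delta}\le3\xi^{-2}\le\theta,\qquad\theta:=3\tau^2.$$

The range of $I-P$ is spanned by the columns of $V^{-*}$ with the remaining indices. These are eigenvectors of $N^*$ whose eigenvalues have positive imaginary part. Moreover, $N_0^*$ has the form of $N_0$ with the order of the layers reversed. The same argument thus gives $\|\chi_1(I-P)\|\le\theta$.

It remains to make the separation exact. Put $\chi_0=I-\chi_1-\chi_2$ and $F=P-\chi_1$. Then $\|F(I-\chi_0)\|\le2\theta$, and so

$$\|P-(\chi_1+\chi_0P\chi_0)\|=\|F(I-\chi_0)+(I-\chi_0)F\chi_0\|\le4\theta.$$

Apply Lemma 2.1(b), with accuracy $\theta$, to the block of $P$ on $I_2\cup\dots\cup I_{2w-1}$. Extend the resulting unitary by the identity to get $W$.

Then $W^*PW$ is within $5\theta$ of a real diagonal matrix that equals 1 on $I_1$ and 0 on $I_{2w}$. By Weyl's inequality, each diagonal entry of the latter is within $5\theta$ of 0 or 1. Rounding gives a coordinate projector $\Delta$ with $\|W^*PW-\Delta\|\le10\theta$. Let $I'$ be its support and $I''$ the complement. By (3.2),

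$$\|(I-\Delta)W^*JW\Delta\|\le\tau+\delta+20\theta\le\tau+\tau^4+60\tau^2\le2\tau.\qquad∎$$

### 3.2. One level of dividing and deflation

We now apply Lemma 3.1 at many faces at once. Let $S$ be Hermitian. Partition its indices into an *exceptional set* $X$ and *boxes* $B$, which may be empty.

A *seam* between two boxes $B$ and $B'$ is a subset of $B\cup B'$ with layers $I_1,\dots,I_{2w}$. We require that $I_1\subseteq B$, that $I_{2w}\subseteq B'$, and that the principal submatrix of $S$ on the seam be block tridiagonal. The indices in $I_2,\dots,I_{2w-1}$ are called *interior*.

**Definition 3.2.** A partition with a family of pairwise disjoint seams is *compatible* with $S$ if, whenever $S_{ij}\ne0$ and $i,j\notin X$, one of the following holds:

- $i$ and $j$ lie in a common seam;
- $i$ and $j$ lie in a common box, and neither is interior to a seam.

Write $B^+$ for the union of $B$ and its seams. The set $X$ need not disconnect the graph of $S$. To handle far-field interactions later, we also allow a list of *marked vectors* that must survive deflation.

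**Proposition 3.3.** *Let $\|S\|\le1$, and suppose a compatible partition is given in which every nonempty seam satisfies (3.1). Among the marked vectors and the columns of $S$ indexed by $X$, let $\rho_B$ count those that do not vanish on $B^+$.*

*One can compute a unitary $G$, equal to the identity on $X$, and disjoint sets $K_B\subseteq B^+$ with $|K_B|\le2\rho_B/\tau$, such that the following hold for $K=X\cup\bigcup_BK_B$.*

1. *$\|G^*SG-\operatorname{diag}(S',\Lambda')\|\le4\tau$, where $S'$ is Hermitian and indexed by $K$, and $\Lambda'$ is real diagonal.*
2. *$S'$ equals $S$ on $X\times X$ and is diagonal on $K\setminus X$. It couples $i\in X$ to $K_B$ only if column $i$ of $S$ is nonzero on $B^+$.*
3. *The columns of $G$ indexed by $K_B$ are supported in $B^+$. For every marked $\mathbf y$, the vector $G^*\mathbf y$ is supported in $K$.*

*The matrix $G$ is a product of two block diagonal unitary matrices. The first has one block per seam. The second has one block of order at most $|B^+|$ per box.*

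*Proof.* Apply Lemma 3.1 to each seam, and let $W$ be the direct sum of the resulting unitaries and an identity. In a seam between $B$ and $B'$, reassign $I'$ to $B$ and $I''$ to $B'$. This gives new disjoint boxes $\tilde B\subseteq B^+$. The columns of $W$ indexed by $\tilde B$ are supported in $B^+$.

Consider a nonzero entry of $S$ whose indices lie outside $X$ and not in a common seam. By compatibility, $W$ acts as the identity on both indices, and both remain in the same box. Hence the entries of $W^*SW$ between different new boxes lie inside the seams. The seams are disjoint, so discarding these entries changes the matrix by at most $2\tau$ in norm.

For each box, apply Lemma 2.2 to the diagonal block of $W^*SW$ on $\tilde B$. As the columns of $Y$, take the restrictions to $\tilde B$ of $W^*\mathbf y$, where $\mathbf y$ runs over the $\rho_B$ vectors counted in the statement. For the other marked vectors and columns indexed by $X$, this restriction is zero.

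Let $U$ be the direct sum of these unitaries and the identity on $X$. Let $K_B$ index the nonzero rows left in $\tilde B$, and put $G=WU$. The new errors form a block diagonal matrix of norm at most $2\tau$. The indices outside $K$ have no remaining coupling, and all three assertions follow. ∎

## 4. Multilevel eigendecomposition and size of the eigenmatrix $Q$

We apply Proposition 3.3 repeatedly to the reduced matrix $S'$. The blocks become larger from level to level, so we must show that their number decreases fast enough to compensate.

### 4.1. Grid matrices and $\mathcal H$-matrices

Let $L\ge2$ be a power of two. Distribute the indices of $A$ among the cells of $\{0,\dots,L-1\}^d$, with at most $m$ indices per cell. If no cell is empty, then $L^d\le n$. Distances are measured in the maximum norm. Two dyadic cubes of equal side *touch* if they coincide or are adjacent, possibly at a corner.

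The blocks of $A$ between touching cells are arbitrary and are given explicitly. A *far block of side $q$* is the block between two dyadic cubes of side $q$ that do not touch, but whose parents do.

We call $A$ a *grid $\mathcal H$-matrix with parameters $(L,m,r)$* if each far block is given as a product $YY'^*$ of factors with $r$ columns. These columns, extended by zeros, are the *generators* of side $q$. This is the standard format with strong admissibility [16]. The case $r=0$ consists of the nearest-neighbor matrices. Any bounded stencil has this form after grid points are grouped into cells.

**Theorem 4.1.** *Fix $d\ge2$ and $0<\eta\le1$. There is a constant $c=c(d,\eta)$ with the following property. Let $A$ be a Hermitian grid $\mathcal H$-matrix with parameters $(L,m,r)$ and $\|A\|\le1$. Let $0<\varepsilon\le1/2$, and put*

$$x=m+r\log_2L+1/\varepsilon.$$

*Then (1.1) can be computed in*

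$$O\big(x^cL^{\max\{d,\ \beta(d-2)+\eta\}}\big)$$

*expected operations, with $Q$ of size $O\big(x^cL^{\max\{d,\ 2(d-2)+\eta\}}\big)$.*

*In particular, both bounds are $O(x^cL^d)$ when $d=2$, and when $d=3$ with $\beta=2.81$ and $\eta=0.1$.*

*Proof.* Constants may depend on $d$ and $\eta$. Scale $A$ by $1/(2\cdot3^d)$.

Let $A^{[q]}$ retain the blocks of $A$ between touching dyadic cubes of side $q$. It is a sum of $3^d$ matrices, one for each offset between cubes, and each has norm at most $\|A\|$. Hence $\|A^{[q]}\|\le1/2$. The difference $A^{[2q]}-A^{[q]}$ is the sum of the far blocks of side $q$, and $A^{[L]}=A$.

**Parameters.** Let $a=\lceil19/\eta\rceil$. Let $x_0$ be the least power of two exceeding $C_0x$, where $C_0$ is a sufficiently large constant. Set

$$x_j=2^jx_0,\qquad\tau_j=1/x_j,\qquad w_j=x_j^2,\qquad\ell_j=x_j^a,$$

$$M_0=x_0\ell_0^2,\qquad M_{j+1}=x_j^6\ell_j^{d-2}M_j,\qquad k_j=3^dM_j\ell_j^d.$$

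We have $\ln(k_j/\tau_j)=O((j+1)\log x_j)=O(\log^2x_j)$. For large $C_0$, therefore,

$$\tau_j\le\frac1{100},\qquad w_j\ge60\tau_j^{-1}\ln(k_j/\tau_j),\qquad\ell_j\ge8w_j,\qquad M_j\ge x_0\ell_j^2.\tag{4.1}$$

The cells at level $j$ are the dyadic cubes of side $p_j=\ell_0\cdots\ell_{j-1}$, with $p_0=1$. Put $q_0=1$, and $q_j=p_j/4$ for $j\ge1$.

**Invariant.** At level $j$ we have a unitary $Q_j$. Its columns that have not been deflated form a matrix $Z_j$, and each of them is assigned to a cell. We maintain three properties.

- **(A)** Each cell has at most $M_j$ columns of $Z_j$. They are supported within distance $p_j/4$ of that cell.
- **(B)** Every generator $\mathbf u$ of side at least $q_j$ lies in the range of $Z_j$. The nonzero parts of $Z_j^*\mathbf u$ are stored cell by cell.
- **(C)** We have a real diagonal $\Lambda_j$ and a Hermitian $S_j$, indexed by the columns of $Z_j$ and coupling only touching cells, such that

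$$\|Q_j^*A^{[q_j]}Q_j-\operatorname{diag}(S_j,\Lambda_j)\|\le4\sum_{i<j}\tau_i.$$

These hold initially with $Q_0=I$ and $S_0=A^{[1]}$. Property (C) implies $\|S_j\|\le1/2+8/x_0\le1$.

**The partition.** Suppose $L/p_j\ge\ell_j$, and write $\ell,w,\tau$ for the parameters at level $j$. Group the cells into cubes of $\ell^d$ cells. Call a coordinate of a cell *inner* if its residue modulo $\ell$ lies in $[w,\ell-w)$, and *outer* otherwise.

- The set $X$ consists of the indices in cells with at least two outer coordinates.
- The remaining indices of each cube form a box.
- For each face shared by two cubes, the seam consists of the $w$ layers on either side of the face, restricted to cells whose other $d-1$ coordinates are inner.

The seams are disjoint, and $|B^+|\le k_j$ for every box.

To check compatibility, take two touching cells outside $X$. Suppose some coordinate is outer for both. Then they lie in a common seam, or else in a common box along the boundary of the grid, where there is no seam.

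Otherwise each coordinate is inner for at least one of the two cells. They then lie in the same box. Any outer coordinate is adjacent to an inner value, so neither cell is interior to a seam.

**The reduction.** Mark the vectors $Z_j^*\mathbf u$ from (B), and apply Proposition 3.3 to $S_j$. This is allowed by (4.1). Obtain $Q_{j+1}$ from $Q_j$ by replacing $Z_j$ with $Z_jG$, and let $Z_{j+1}$ consist of the columns indexed by $K$. The new cell of a box $B$ receives $K_B$ and the exceptional indices in its cube.

The columns of $Z_j$ indexed by $B^+$ are supported within distance

$$wp_j+p_j/4\le p_{j+1}/4$$

of the cube of $B$. This proves the support assertion in (A) at level $j+1$.

It also bounds the number of marked vectors that are nonzero on $B^+$. For each dyadic $q\ge q_j$, only $O(1+(p_{j+1}/q)^d)$ cubes of side $q$ meet this neighborhood, and each carries $O(r)$ generators. Summing over $q$ gives

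$$O\big(r(\ell^d+\log L)\big)=O(x_0\ell^d)=O(M_j\ell^{d-2})$$

marked vectors, by (4.1).

Each cube has $O(w^2\ell^{d-2})$ exceptional cells. Thus $\rho_B=O(M_jw^2\ell^{d-2})$, and a new cell has

$$O(M_jw^2\ell^{d-2}/\tau)=O(x_j^5\ell^{d-2}M_j)$$

indices. This is at most $M_{j+1}$ for large $C_0$, which proves (A).

By Proposition 3.3(3), all generators of side at least $q_j$ lie in the range of $Z_{j+1}$. This proves (B). It also shows that the error bound in (C) holds with

$$S_{j+1}=S'+Z_{j+1}^*\big(A^{[q_{j+1}]}-A^{[q_j]}\big)Z_{j+1},\tag{4.2}$$

because the added far blocks vanish on all deflated columns.

Both terms of (4.2) couple only touching cells. For $S'$, this follows from Proposition 3.3(2) and $w+1<\ell$. For the second term, the matrix in parentheses has range less than $p_{j+1}/2$. By (A), columns assigned to cells that do not touch have supports more than $p_{j+1}/2$ apart. This completes the induction.

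**The last level.** When $L/p_j<\ell_j$, form

$$S_j+Z_j^*(A-A^{[q_j]})Z_j.$$

By (B) and (C), its direct sum with $\Lambda_j$ is within $4\sum_{i<j}\tau_i$ of $Q_j^*AQ_j$. Apply Lemma 2.1(b) to it with accuracy $\tau_j$. The total error is at most $8/x_0$. After the scaling is undone, it is at most $16\cdot3^d/x_0\le\varepsilon$.

**Cost.** At level $j$, each box requires $O(1)$ dense operations on matrices with $O(k_j)$ rows and columns. This includes transforming the marked vectors and forming (4.2). The matrices $Q_j$ and $Z_j$ are never formed explicitly. The logarithmic factors from Lemma 2.1 are $O(x_j)$. Since there are $(L/p_{j+1})^d$ boxes, the expected cost is $O(T_j)$, where

$$T_j=\Big(\frac L{p_j}\Big)^dM_j^\beta\,\ell_j^{d(\beta-1)}x_j.$$

This bound also covers the last level, where the matrix has order at most $M_j(L/p_j)^d$ and $L/p_j<\ell_j$.

The definitions give $M_j=M_0p_j^{d-2+6/a}$. Also $p_j^{1/a}\ge x_0^j$, so for large $C_0$,

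$$\ell_j^{d(\beta-1)}x_j=(2^jx_0)^{ad(\beta-1)+1}\le x_0^{O(1)}2^{-j}p_j^{1/a}.$$

Since $(6\beta+1)/a\le\eta$ and $1\le p_j\le L$,

$$T_j\le x_0^{O(1)}2^{-j}L^dp_j^{\beta(d-2)+\eta-d}\le x_0^{O(1)}2^{-j}L^{\max\{d,\ \beta(d-2)+\eta\}}.$$

Summation over $j$ proves the operation bound. Each box contributes $O(k_j^2)$ entries to $Q$. The same calculation with 2 in place of $\beta$ proves the size bound. ∎

The exponent $d-2$ comes from the codimension of $X$. With ordinary separators it would be $d-1$, and the count would be superlinear for every $d\ge2$.

### 4.2. Matrices with planar graphs

A planar graph need not have a uniform geometry, and small neighborhoods may contain many vertices. We replace the grid by breadth-first layers, as in Baker's technique [1].

A *layout of width $m$* for a matrix $S$ assigns an integer layer and a closed real interval to each index, subject to two conditions.

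- If $S_{ij}\ne0$, the layers of $i$ and $j$ differ by at most one, and their intervals intersect.
- In each layer, every real point lies in at most $m$ intervals.

This is a layered path decomposition. The next bound is known [3]. We include a proof to show that the intervals can be found quickly.

**Lemma 4.2.** *A matrix of order $n\ge3$ with a planar graph has a layout of width $O(\log n)$, computable in $O(n)$ operations.*

*Proof.* Extend the graph to a planar triangulation. Take a breadth-first tree, and let the layer of a vertex be its depth. Joining faces across the non-tree edges gives a tree $\mathcal T$ of degree at most three.

For a vertex $v$, let $\mathcal T_v$ consist of the faces incident with $v$ or with one of its descendants. Each $\mathcal T_v$ is connected in $\mathcal T$; this is the standard tree decomposition by root paths [13]. A face belongs to $\mathcal T_v$ for at most three vertices $v$ of each layer.

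Number the faces in a preorder of $\mathcal T$ that visits a largest child subtree last. Only $O(\log n)$ edges leave any prefix of this order. Indeed, a proper ancestor of the current face has an unvisited child only if the current path enters a subtree of at most half its size.

Assign to $v$ the smallest interval containing the numbers of the faces in $\mathcal T_v$. One upward pass through the breadth-first tree computes all these intervals. Adjacent vertices share a face, so their intervals intersect.

If the interval of $v$ contains $t$, then $\mathcal T_v$ contains face $\lfloor t\rfloor$ or an edge leaving the corresponding prefix. This allows $O(\log n)$ vertices per layer. ∎

**Theorem 4.3.** *Let $A$ be Hermitian of order $n\ge3$ with $\|A\|\le1$, and let $0<\varepsilon\le1/2$. Given the nonzero entries of $A$ and a layout of width $m$, one can compute (1.1) in $\tilde O(nm^2\varepsilon^{-12})$ expected operations, with $Q$ of size $\tilde O(nm\varepsilon^{-6})$.*

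*If the graph of $A$ is planar, no layout need be supplied, and the bounds are $\tilde O(n\varepsilon^{-12})$ and $\tilde O(n\varepsilon^{-6})$. Classical matrix multiplication suffices.*

*Proof.* Scale $A$ by $1/2$. Throughout the algorithm, use

$$\lambda=\log_2(n/\varepsilon),\qquad\tau=\frac{\varepsilon}{100\lambda},\qquad w=\lceil60\tau^{-1}\ln(n/\tau)\rceil.$$

We describe one reduction of a matrix $S$ of order $n'\le n$, with $\|S\|\le1$ and a layout of width $m'$. It depends on a positive integer $s$, chosen below.

**Cut points.** Group the layers into consecutive *bands* of $2w$ layers, numbered by integers. In each band, sort the left endpoints of the intervals, with multiplicity.

Let $C_b$ contain every $(2^{|b-b'|}s)$-th left endpoint of band $b'$, for all $b'$. This sampling is in the spirit of fractional cascading [5]. It gives

$$\sum_b|C_b|\le3n'/s.\tag{4.3}$$

A *gap* of $C_b$ is a component of $\mathbb R\setminus C_b$. It contains fewer than $2^{|b-b'|}s$ left endpoints of band $b'$, and these are consecutive in the sorted list.

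If $|b''-b|\le2$, each band therefore contributes at most four points of $C_{b''}$ to a gap of $C_b$. Only $O(\lambda)$ bands contribute to $C_{b''}$ at all. Thus the closure of a gap of $C_b$ contains $O(\lambda)$ points of $C_{b-2}\cup\dots\cup C_{b+2}$.

**The partition.** Define the exceptional set, boxes, and seams as follows.

- An index of band $b$ is in $X$ if its interval meets $C_{b-1}\cup C_b\cup C_{b+1}$.
- For each gap of $C_b$, the remaining indices of band $b$ whose intervals lie in that gap form a box.
- The last $w$ layers of band $b$ and the first $w$ layers of band $b+1$ form a *zone*. For each gap of $C_b\cup C_{b+1}$, the nonexceptional indices of the zone whose intervals lie in that gap form a seam.

Each seam lies between one box of band $b$ and one box of band $b+1$. The seams are disjoint.

Two coupled nonexceptional indices in the same zone have intersecting intervals, so they lie in the same seam. If they are in different zones, they lie in the two middle layers of one band. They are then in the same box and in end layers of their seams. Hence the partition is compatible.

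For a box $B$ of band $b$, the indices of $B^+$ belong to bands $b-1,b,b+1$, and their intervals lie in the gap of $B$. Thus $|B^+|\le5s$. Every seam has order at most $n$, so (3.1) holds. Apply Proposition 3.3 with no marked vectors.

**The reduced matrix.** Let $\nu_B$ count the points of $C_{b-2}\cup\dots\cup C_{b+2}$ in the closed gap of $B$. We showed that $\nu_B=O(\lambda)$. Each cut point is counted in at most two gaps in each of five bands, so (4.3) gives $\sum_B\nu_B\le30n'/s$.

Suppose column $i\in X$ is nonzero on $B^+$. Then $i$ lies in band $b-1$, $b$, or $b+1$, and its interval meets the gap of $B$. Since $i$ is exceptional, its interval also contains a point of $C_{b-2}\cup\dots\cup C_{b+2}$. If that point is outside the gap, the interval contains an endpoint of the gap. In either case it contains one of the $\nu_B$ points. Three bands have $6w$ layers, so

$$\rho_B\le6wm'\nu_B,\qquad|X|\le6wm'\sum_b|C_b|.\tag{4.4}$$

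Give $S'$ a layout whose layers are the bands. Exceptional indices keep their intervals. The indices of $K_B$ receive the band and the closed gap of $B$, truncated to a bounded interval that contains all the old intervals. Proposition 3.3(2) and the preceding paragraph show that this is a valid layout. Its width is at most $2wm'+2\max_B|K_B|$.

By (4.3) and (4.4), there is an integer $\kappa\ge2$, independent of $S$ and $s$, with

$$\kappa=O(w\lambda/\tau)=O(\lambda^4\varepsilon^{-2}),$$

such that $S'$ has width at most $\kappa m'$ and order at most $\kappa m'n'/s$.

**Iteration and cost.** At level $j$, use the width bound $m_j=\kappa^jm$ and take $s_j=\kappa^3m_j$. The order of the reduced matrix is then $n_j\le n\kappa^{-2j}$. Nothing remains after at most $\log_2n+1\le\lambda$ levels.

The accumulated error is at most $4\tau\lambda\le\varepsilon/25$. Thus all reduced matrices have norm at most one, and (1.1) holds after rescaling.

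At level $j$, the seams are disjoint, the reassigned boxes are disjoint, and all have order $O(s_j)$. Each interacts with $O(s_j)$ exceptional columns. With $\beta=3$, the dense work is

$$\tilde O(n_js_j^2)=\tilde O(nm^2\kappa^6).$$

The matrix has $O(m_jn_j)$ nonzeros, as one sees by charging each entry to the interval with the later left endpoint. Sorting and assembling therefore fit within the same bound. The factors at level $j$ have size $O(n_js_j)=O(nm\kappa^{3-j})$.

Summing over the levels proves the first assertion. Lemma 4.2 gives the planar case. ∎

## 5. Dependence on the accuracy

When a gap is present, a decomposition of modest accuracy already yields a fast orthonormal basis of the exact invariant subspace. This includes the subspaces of [18] that have no localized orthonormal basis.

**Corollary 5.1.** *Let $A$ satisfy the assumptions of Theorem 4.1 or 4.3. Suppose it has no eigenvalue in $(\mu-\gamma,\mu+\gamma)$, where $|\mu|\le1$ and $0<\gamma\le1$. Let $P$ be its spectral projector below $\mu$. Compute (1.1) with $\varepsilon=\gamma/2$, and let $Q_1$ contain the columns of $Q$ with $\Lambda_{ii}<\mu$. Then*

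$$Y=PQ_1(Q_1^*PQ_1)^{-1/2}$$

*is an orthonormal basis of the range of $P$. For $0<\delta\le1/2$, either $Y$ or $Y^*$ can be applied to a unit vector with error $\delta$ using $O(\log(1/\delta))$ products with $Q$ and $Q^*$, and $O(\gamma^{-1}\log^2(1/\delta))$ products with $A$.*

*Proof.* By Weyl's inequality, $Q_1$ has exactly $\operatorname{rank}P$ columns. The $\sin\Theta$ theorem [10] gives

$$\|(I-P)Q_1\|\le\frac{\varepsilon}{2\gamma-\varepsilon}=\frac13.$$

Thus $\|I-Q_1^*PQ_1\|\le1/9$, and $Y$ is well defined and has the stated range.

The binomial series for the inverse square root reaches accuracy $O(\delta)$ after $O(\log(1/\delta))$ terms. The projector $P$ is approximated to accuracy $O(\delta)$ by a polynomial in $A$ of degree $O(\gamma^{-1}\log(1/\delta))$ [14]. Since the series converges geometrically, this replacement changes the result by $O(\delta)$. Rescale $\delta$ by a constant. ∎

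For the full decomposition, the next observation shows what it would take to remove the power of $1/\varepsilon$. Encoding a dense matrix in a grid is a familiar device; see [8] for a recent use.

**Proposition 5.2.** *Let $L\ge2$ be a power of two, let $F\in[-1,1]^{L\times L}$, and let $0<\delta\le1$. In $O(L^2)$ operations one can construct a real symmetric two-dimensional grid matrix with parameters $(L,2,0)$ and norm at most one, with the following property. Its eigenvalues, to accuracy $\varepsilon=\delta^2/(10L^4)$, determine all singular values of $F$ to accuracy $\delta$.*

*Proof.* Give each cell a horizontal index and a vertical index. Let $A_0$ be the direct sum of the path Laplacians on the horizontal indices of each row and on the vertical indices of each column. Its kernel has dimension $2L$, and its other eigenvalues lie in $[4/L^2,4]$.

Obtain $A$ from $A_0$ by coupling the two indices of cell $(i,j)$ with weight $\theta F_{ij}$, where $\theta=\delta L^{-3}$. Then $\|A-A_0\|\le\theta$ and $\|A\|\le5$. In the basis of normalized row and column indicators, the compression of $A$ to $\ker A_0$ is

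$$\frac\theta L\begin{pmatrix}0&F\\F^T&0\end{pmatrix}.$$

Its spectrum lies at least $4/L^2-2\theta\ge2/L^2$ below that of the complementary compression.

Removing the off-diagonal blocks $E,E^*$ of a Hermitian $2\times2$ block matrix moves each sorted eigenvalue by at most $\|E\|^2$ divided by the distance between the spectra of the diagonal blocks [23]. The lowest $2L$ eigenvalues of $A$ are therefore within $\theta^2L^2/2$ of the numbers $\pm\theta\sigma_i(F)/L$.

The required matrix is $A/5$. After rescaling, the error in each singular value is at most $\theta L^3/2+5\varepsilon L/\theta=\delta$. ∎

A version of Theorem 4.1 with polylogarithmic dependence on $1/\varepsilon$ would thus find the singular values of a dense $L\times L$ matrix, to inverse polynomial accuracy, in nearly $L^2$ operations. It would also detect triangles in dense graphs in nearly quadratic time [25]. We know of no algorithm that does either.

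## 6. Conclusions

At any fixed backward error, a full eigendecomposition of a Hermitian nearest-neighbor matrix on a square or cubic grid can be computed in a linear expected number of arithmetic operations. For grid $\mathcal H$-matrices of polylogarithmic rank in these dimensions, and for matrices with planar graphs, the number is nearly linear. The eigenmatrix is exactly unitary and can be applied within the same bounds. The key step removes the coupling across a face by a local change of basis, so that deflation has to preserve only the coupling near the boundary of the face.

Several questions remain. The exponents of $1/\varepsilon$ need to be reduced substantially before the method can be practical, and a floating point analysis is still to be done. A real version of Lemma 3.1 with the same cost would give real orthogonal eigenmatrices. It is also open whether nearly linear cost is possible for $d\ge4$, or for strongly graded three-dimensional meshes.
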